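# How nonmonotone can the penalty parameter be? Exact thresholds for a trust-region SQP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the trust-region algorithm of Gomes, Maciel and Martínez, the weight of the Lagrangian in the merit function may exceed its smallest previous value by a factor $1+\omega_k$, where $\omega_k=N/(k+1)^{1.1}$. This paper characterizes the sequences $\{\omega_k\}$ that guarantee that every limit point is stationary for the infeasibility. Gradients are Lipschitz, reference directions are projected gradients, iterates are bounded, and multipliers and Hessian approximations are bounded but otherwise arbitrary.

For general problems, summability is necessary. For analytic constraints without infeasible stationary points, the exponent $1.1$ can be lowered to $1/2$, and to $1/5$ if the normal steps attain a fixed fraction of the optimal decrease. No constraint qualification is needed, and both exponents are the best possible.

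With one additional term in the acceptance test, the guarantee holds for all problems if and only if $\limsup\omega_k<1/19$.

**Key words:** Nonlinear programming, trust regions, nonmonotone penalty parameters, degenerate constraints, Łojasiewicz inequalities.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $f$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $-\infty\le l_i<u_i\le\infty$. Let $A(x)$ be the Jacobian of $C$, $\mathcal L(x,\lambda)=f(x)+C(x)^T\lambda$ and $\varphi(x)=\frac12|C(x)|^2$. The successive quadratic programming (SQP) algorithm of Gomes, Maciel and Martínez [9], which extends that of [6], uses the merit function

$$\psi(x,\lambda,\theta)=\theta\mathcal L(x,\lambda)+(1-\theta)\varphi(x).\tag{2}$$

Its penalty parameter $\theta_k\in(0,1]$ may increase, subject to

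$$\theta_k\le(1+\omega_k)\min\{1,\theta_0,\dots,\theta_{k-1}\}.\tag{3}$$

The nonnegative sequence $\{\omega_k\}$ will be called the *budget*. In [9] it is $N/(k+1)^{1.1}$, and its summability is used to prove that every limit point is *$\varphi$-stationary*, that is, first-order stationary for the minimization of $\varphi$ on $\Omega$.

The question studied here is which budgets give this guarantee. The answer depends on the constraints and on how well the linearized infeasibility is minimized. Each condition in Table 1 is proved to be necessary and sufficient for the guarantee to hold for all problems and runs of the given class. A *run* satisfies the Lipschitz and boundedness assumptions of Section 4. It is *accurate* if its normal steps attain a fixed fraction of the optimal decrease.

| | Class | Condition on the budget | $\omega_k=N/(k+1)^\alpha$, $N>0$ |
|---|---|---|---|
| (a) | All problems | $\sum\omega_k<\infty$ | $\alpha>1$ |
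| (b) | $C$ analytic, all $\varphi$-stationary points feasible | $\sum\omega_k^q<\infty$ for all $q>2$ | $\alpha\ge1/2$ |
| (c) | As in (b), accurate runs | $\sum\omega_k^q<\infty$ for all $q>5$ | $\alpha\ge1/5$ |
| (d) | All $\varphi$-stationary points feasible and regular | $\omega_k\to0$ | $\alpha>0$ |
| (e) | All problems, safeguarded test (7) | $\limsup\omega_k<1/19$ | $\alpha>0$, or $\alpha=0$ and $N<1/19$ |

Table 1: Budgets that guarantee $\varphi$-stationarity of all limit points.

If analyticity is weakened to $C^\infty$ smoothness in (b) or (c), or if infeasible $\varphi$-stationary points are allowed, summability becomes necessary again. The larger budgets also preserve optimality. When all limit points are feasible and regular and the normal steps are $O(|C|)$, every limit point is shown to be stationary for (1). In [9] this is proved for one limit point.

Summable budgets also appear in two-phase and inexact restoration methods [12, 13] and in sequential linear programming [10]. Other mechanisms for relaxing a penalty parameter are given in [2, 8]. Chamberlain [4] showed that an SQP method whose penalty weights oscillate can cycle. In unconstrained line searches, nonsummable relaxations of the descent test are studied in [11]. The sufficiency in (a) is the argument of [9, Theorem 5.5]. The other statements of Table 1 appear to be new.

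Section 2 explains where the exponents come from, and Section 3 states the algorithms. Section 4 contains the basic estimates. Sufficiency is proved in Section 5, optimality in Section 6 and necessity in Section 7. Section 8 discusses the scope of the results.

**Notation**

The trust-region norm $\|\cdot\|$ is arbitrary, and $|\cdot|$ is the Euclidean norm. The projection on a closed convex set $S$ is $P_S$, and $a_+=\max\{a,0\}$. Null space and range are denoted $\mathcal N$ and $\mathcal R$. A feasible point is *regular* if the gradients of its active constraints are linearly independent. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on the iteration or the trial step.

## 2 Motivation

This section is informal and is not used in the proofs.

Suppose that one iteration raises $\varphi$ from almost zero to $a$, using the largest parameter permitted by (3), and that the next one brings it back, using the smallest parameter seen so far. Each step decreases its own merit function. The two functions price infeasibility differently, so the Lagrangian can end up higher than it started, by an amount of order $\omega_ka$. If these gains have an infinite sum, they can pay for infinitely many excursions away from feasibility.

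The acceptance test works against this, since it demands a decrease proportional to the predicted gain in feasibility. If removing an infeasibility $a$ costs at least $a^p$, the net gain has order at most

$$\max_{a\ge0}\,(\omega_ka-a^p)\sim\omega_k^q,\qquad \frac1p+\frac1q=1 .$$

A Cauchy step predicts a decrease of order $|\nabla\varphi|^2$. For analytic constraints, the Łojasiewicz gradient inequality then gives some $p<2$, hence $q>2$.

An accurate step with radius $\delta$ predicts a decrease of order at least $a\delta$, by Lemma 5.4 below. A step can remove much more infeasibility than it predicts only through the curvature of $C$. To remove all of it in this way, it needs $\delta^2\gtrsim|C|$, that is, $\delta\gtrsim a^{1/4}$. This leads to the pair $p=5/4$, $q=5$.

## 3 Description of the algorithms

At iteration $k$, write $x=x_k$, $\lambda=\lambda_k$, $C=C(x)$, $A=A(x)$ and

$$M(s)=\tfrac12|C+As|^2,\qquad Q(s)=\nabla_x\mathcal L(x,\lambda)^Ts+\tfrac12s^TH_ks .$$

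Let $\mu_{-1}=1$ and $\mu_k=\min\{1,\theta_0,\dots,\theta_k\}$. The constants $\delta_{min},\gamma,\eta$ are positive. The first algorithm is Algorithm 6.1 of [9], with the projected gradient normal direction suggested there and an arbitrary budget.

**Algorithm 3.1**

Stop if $x\in\Omega$ is stationary for (1), infeasible and $\varphi$-stationary, or feasible and not regular. Otherwise choose a symmetric $H_k$ and a radius $\delta\ge\delta_{min}$, and set $\theta'=(1+\omega_k)\mu_{k-1}$.

**Step 1.** *Normal step.* Let $d_{nor}(x)=P_\Omega(x-\gamma\nabla\varphi(x))-x$. Choose $s_{nor}$ with $x+s_{nor}\in\Omega$ and $\|s_{nor}\|\le0.8\delta$. It must give at least $0.9$ times the best decrease of $M$ given, under the same constraints, by a nonnegative multiple of $d_{nor}(x)$. If $x$ is feasible, take $s_{nor}=0$.

**Step 2.** *Tangent step.* Let $\mathcal T=\{v\in\mathcal N(A)\mid x+s_{nor}+v\in\Omega\}$ and $d_{tan}=P_{\mathcal T}(-\eta\nabla Q(s_{nor}))$. Choose $s_{tan}\in\mathcal T$ with $\|s_{nor}+s_{tan}\|\le\delta$. It must give at least $0.9$ times the best decrease of $Q(s_{nor}+\cdot)$ given, under the same constraints, by a nonnegative multiple of $d_{tan}$. Set $s=s_{nor}+s_{tan}$.

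**Step 3.** *Penalty parameter.* Choose $\Delta\lambda$ and define

$$D=M(0)-M(s),\quad R=Q(0)-Q(s)-(C+As)^T\Delta\lambda,\quad Pred=\theta R+(1-\theta)D.\tag{4}$$

The largest $\theta\in[0,1]$ for which $Pred\ge D/2$ is

$$\theta^{sup}=1\ \text{ if }R\ge D/2,\qquad \theta^{sup}=\frac{D}{2(D-R)}\ \text{ otherwise.}\tag{5}$$

Set $\theta=\min\{\theta',\theta^{sup}\}$ and then $\theta'\leftarrow\theta$.

**Step 4.** *Acceptance.* Let $Ared=\psi(x,\lambda,\theta)-\psi(x+s,\lambda+\Delta\lambda,\theta)$. If

$$Ared\ge0.1\,Pred,\tag{6}$$

set $x_{k+1}=x+s$, $\lambda_{k+1}=\lambda+\Delta\lambda$, $\theta_k=\theta$, $\delta_k=\delta$, $D_k=D$ and $\beta_k=Ared$. Otherwise choose a new radius in $[0.1\delta,0.9\delta]$ and return to Step 1.

**Algorithm 3.2**

This is Algorithm 3.1 with (6) replaced by

$$Ared\ge0.1\max\left\{Pred,\ \tfrac12[\varphi(x)-\varphi(x+s)]\right\}.\tag{7}$$

**Remarks.** One pass through Steps 1–4 is called a *trial*. At an infeasible iterate $D>0$, and at a feasible one $R\ge D=0$. Hence $\theta$ is always positive.

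Test (7) needs no additional evaluations. It coincides with (6) whenever $C+As=0$, because then $Pred\ge D/2=\varphi(x)/2$.

## 4 Small trial steps are accepted

Two assumptions, both made in [9], are in force throughout.

**A1. Lipschitz assumption.** *$\nabla f$ and $A$ are Lipschitz continuous on $\Omega$.*

**A2. Boundedness assumption.** *The iterates, the matrices $H_k$ and all multiplier estimates, including those of rejected trials, are bounded.*

A *run* is an infinite execution of either algorithm under these assumptions. Write $\varphi_k=\varphi(x_k)$ and $\sigma_k=|d_{nor}(x_k)|$. The map $d_{nor}$ is continuous and vanishes exactly at the $\varphi$-stationary points.

The following standard facts on projections are used for both components of the step.

**Proposition 1.** *Let $S$ be closed and convex, $0\in S$ and $d=P_S(-\gamma b)$. Then*

$$-\gamma b^Tv\le|d|\,(|v|+\gamma|b|)\quad\text{for all }v\in S.\tag{8}$$

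*Given a symmetric $B$ and $\delta>0$, some $v\in[0,d]$ with $\|v\|\le\delta$ satisfies $b^Tv+\frac12v^TBv\le-c|d|\min\{|d|,\delta\}$. Here $c$ depends only on $\gamma$, the norm and a bound for $|B|$.*

*Proof.* The inequality $(-\gamma b-d)^T(v-d)\le0$ gives (8) and, for $v=0$, gives $-\gamma b^Td\ge|d|^2$. Take $v=\tau d$ with $\tau=\min\{1,1/(\gamma|B|),\delta/\|d\|\}$. The value of the quadratic is then at most $-\tau|d|^2/(2\gamma)$. □

The next lemma treats the two acceptance tests together.

**Lemma 4.1.** *In a run of either algorithm there is $K_0$ such that every trial satisfies*

$$\varphi(x)-\varphi(x+s)\le D+K_0|C|\delta^2,\tag{9}$$

*and is accepted if*

$$E:=K_0(\theta\delta^2+|C|\delta^2+\delta^4)\le Pred/2.\tag{10}$$

*Moreover, every trial of iteration $k$ has $D\ge c\sigma_k^2$. In particular,*

$$\beta_k\ge D_k/20\ge c\sigma_k^2.\tag{11}$$

*Proof.* By A1, $C(x+s)=C+As+e$ with $|e|\le K\delta^2$. Since $|C+As|\le|C|$, the identity $\varphi(x+s)-M(s)=(C+As)^Te+|e|^2/2$ gives (9). By A1 and A2, the actual decrease of the Lagrangian differs from $R$ by at most $K\delta^2$. Hence $|Ared-Pred|\le E$ for a suitable $K_0$.

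Under (10), $Ared\ge Pred/2$ and $\frac12[\varphi(x)-\varphi(x+s)]\le(D+E)/2\le\frac54Pred$. So (6) and (7) both hold.

Proposition 1 gives $Pred\ge D/2\ge c\sigma_k\min\{\sigma_k,\delta\}$. As $\sigma_k$ is bounded, there is $c_0>0$ such that (10) holds for $\delta\le c_0\sigma_k$. Every radius tried is therefore at least $\min\{\delta_{min},0.1c_0\sigma_k\}\ge c\sigma_k$, and the remaining claims follow. □

The same estimates show that an iteration started at an infeasible point ends after finitely many trials. At a feasible point the two tests coincide, and [9, Lemma 4.2] applies. Thus both algorithms are well defined.

## 5 Budgets for which every limit point is $\varphi$-stationary

By (11), it is enough to prove that $\sum\beta_k<\infty$. Let $h_k$ be $\mathcal L(x_k,\lambda_k)-\varphi_k$ plus a constant chosen so that $h_k\ge0$ for all $k$. By (2),

$$\beta_k=\theta_k(h_k-h_{k+1})+\varphi_k-\varphi_{k+1}.\tag{12}$$

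Define $\chi_k=\mu_k/\theta_k$. Either $\mu_k=\theta_k$ or $\mu_k=\mu_{k-1}$, so (3) gives $1/(1+\omega_k)\le\chi_k\le1$.

The first lemma shows that the budget matters only at iterations that increase the infeasibility.

**Lemma 5.1.** *For every $j$,*

$$\sum_{k=0}^j\frac{\beta_k}{1+\omega_k}\le h_0+\varphi_0+\sum_{k=0}^j\omega_k(\varphi_{k+1}-\varphi_k)_+ .\tag{13}$$

*Proof.* Multiplying (12) by $\chi_k$ gives

$$\chi_k\beta_k=\mu_k(h_k-h_{k+1})+(\varphi_k-\varphi_{k+1})+(1-\chi_k)(\varphi_{k+1}-\varphi_k).$$

The first term is at most $\mu_kh_k-\mu_{k+1}h_{k+1}$, and $0\le1-\chi_k\le\omega_k$. Summation gives (13). □

Since $\varphi_k$ is bounded, its increases must be matched by decreases. A lower bound on the cost of the decreases therefore controls (13).

**Lemma 5.2.** *Let $p,q>1$ with $1/p+1/q=1$. Suppose that $\sum\omega_k^q<\infty$ and*

$$\varphi_k^p-\varphi_{k+1}^p\le K\beta_k\quad\text{for all }k.\tag{14}$$

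*Then $\sum\beta_k<\infty$.*

*Proof.* Let $S_j=\sum_{k\le j}\beta_k$. By (14),

$$(\varphi_{k+1}-\varphi_k)_+^p\le(\varphi_{k+1}^p-\varphi_k^p)_+\le\varphi_{k+1}^p-\varphi_k^p+K\beta_k .$$

The sum of the left-hand sides over $k\le j$ is thus at most $K(1+S_j)$. The budget is bounded, so (13) and Hölder's inequality give $S_j\le K+K(1+S_j)^{1/p}$. Since $p>1$, $S_j$ is bounded. □

The case $p=1$ is needed with explicit constants.

**Lemma 5.3.** *Let $\kappa>0$ and $\chi\in(0,1)$ satisfy $\kappa(1-\chi)<1$. Suppose that, for all large $k$,*

$$\varphi_k-\varphi_{k+1}\le\kappa\beta_k\quad\text{and}\quad\chi_k\ge\chi.\tag{15}$$

*Then $\sum\beta_k<\infty$ and, for all large $k$,*

$$[1-\kappa(1-\chi)]\frac{\beta_k}{\theta_k}\le h_k-h_{k+1}+\frac{\chi}{\mu_k}(\varphi_k-\varphi_{k+1}).\tag{16}$$

*Proof.* By (12), the right-hand side of (16) equals $[\beta_k-(1-\chi/\chi_k)(\varphi_k-\varphi_{k+1})]/\theta_k$. Since $0\le1-\chi/\chi_k\le1-\chi$, (16) follows. Multiplying it by $\mu_k$ and summing as in Lemma 5.1 gives $\sum\beta_k<\infty$. □

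Analyticity enters only through the next lemma. Near the feasible set, a short step removes a fixed fraction of the linearized residual, however singular the Jacobian is. This is a version, for maps and boxes, of the inequality of Bochnak and Łojasiewicz [3]. The idea of differentiating along an analytic curve is classical.

Call a set or function *definable* if it is given by a first-order formula in polynomials and restrictions of analytic functions to compact boxes. Two standard facts are used (see [1, 7]).

(F1) If $S$ is definable and $\bar x\in\overline S\setminus S$, there is a curve $x(\tau)$, analytic near $\tau=0$, with $x(0)=\bar x$ and $x(\tau)\in S$ for small $\tau>0$.

(F2) If $\Lambda:(0,1)\to[0,\infty)$ is definable and tends to $0$ at $0$, then $\Lambda(a)\le a^\varepsilon$ for some $\varepsilon>0$ and all small $a$.

**Lemma 5.4.** *Let $C$ be real analytic on a neighborhood of a compact box $B$. There exist $\varepsilon\in(0,1/4)$ and $\bar\varphi\in(0,1)$ such that, for each $x\in B$ with $0<\varphi(x)\le\bar\varphi$, some $\bar s$ satisfies*

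$$x+\bar s\in B,\qquad|\bar s|\le\varphi(x)^\varepsilon,\qquad|C(x)+A(x)\bar s|\le\tfrac34|C(x)|.\tag{17}$$

*Proof.* Consider the definable functions

$$\varrho(x)=\min\big(\{1\}\cup\{|s|: x+s\in B,\ |C(x)+A(x)s|\le\tfrac34|C(x)|\}\big),$$

$$\Lambda(a)=\sup\big(\{0\}\cup\{\varrho(x): x\in B,\ 0<\varphi(x)\le a\}\big).$$

By (F2), it suffices to show that $\Lambda(a)\to0$ as $a\to0$. Suppose not. Then, for some $\varrho_0>0$, the set $S=\{x\in B\mid\varphi(x)>0,\ \varrho(x)\ge\varrho_0\}$ has a zero of $C$ in its closure. Let $x(\tau)$ be the curve given by (F1), and write

$$C(x(\tau))=\tau^jb+O(\tau^{j+1}),\qquad b\ne0,\quad j\ge1.$$

Set $s'=-\tau\dot x(\tau)/(2j)$. Differentiating the expansion gives $A(x(\tau))s'=-\frac12\tau^jb+O(\tau^{j+1})$.

Let $e(\tau)\ge0$ be the slack of $x(\tau)$ in one of the bounds that define $B$. The slack of $x(\tau)+s'$ in that bound is $e-\tau\dot e/(2j)$. If $e$ has order $i<2j$ at $0$, its leading coefficient is multiplied by $1-i/(2j)>0$, so the bound holds for small $\tau$. Otherwise the bound is violated by at most $O(\tau^{2j})$. Therefore

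$$s:=P_B(x(\tau)+s')-x(\tau)=s'+O(\tau^{2j}).$$

Since $2j\ge j+1$, it follows that $C(x(\tau))+A(x(\tau))s=\frac12\tau^jb+O(\tau^{j+1})$, while $|s|=O(\tau)$. So $\varrho(x(\tau))\to0$, a contradiction. □

One of the five cases needs an additional hypothesis on the normal step.

**A3. Accuracy assumption.** *Every trial satisfies $D\ge cD^{max}$, where*

$$D^{max}=\max\{M(0)-M(s)\mid x+s\in\Omega,\ \|s\|\le0.8\delta\}.$$

A run that satisfies A3 is called *accurate*.

**Theorem 5.5.** *In each of the following cases, $\sum\beta_k<\infty$ and every limit point of the run is $\varphi$-stationary. Cases (a)–(d) refer to Algorithm 3.1.*

*(a) $\sum\omega_k<\infty$.*

*(b) $C$ is analytic on a neighborhood of $\Omega$, all $\varphi$-stationary points are feasible, and $\sum\omega_k^q<\infty$ for all $q>2$.*

*(c) The problem is as in (b), the run is accurate, and $\sum\omega_k^q<\infty$ for all $q>5$.*

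*(d) All $\varphi$-stationary points are feasible and regular, and $\omega_k\to0$.*

*(e) The run is generated by Algorithm 3.2, and $\limsup\omega_k<1/19$.*

*Proof.* Case (a) follows from (13).

For (b) and (c), apply Lemma 5.4 to a compact box $B\subset\Omega$ containing the iterates. By compactness and the absence of infeasible $\varphi$-stationary points, $\sigma_k\ge c$ whenever $\varphi_k\ge\bar\varphi$. For those $k$, (11) gives (14) with any fixed $p$. Inequality (14) is trivial if $\varphi_k=0$. So suppose that $0<\varphi_k\le\bar\varphi$, and let $\bar s$ satisfy (17) at $x_k$. By convexity of $M$,

$$-\nabla\varphi(x_k)^T\bar s\ge M(0)-M(\bar s)\ge\tfrac7{16}\varphi_k .$$

In case (b), use (8) with $S=\Omega-x_k$ and $v=\bar s$. Since $|\nabla\varphi(x_k)|\le K\varphi_k^{1/2}\le K\varphi_k^\varepsilon$, this gives $\sigma_k\ge c\varphi_k^{1-\varepsilon}$. By (11), (14) holds with $p=2-2\varepsilon$. The conjugate exponent exceeds $2$, so Lemma 5.2 applies.

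In case (c), shorten $\bar s$, if necessary, to norm $0.8\delta_k$. Convexity, A3 and $\varphi_k^{\varepsilon}\ge\varphi_k^{1/4}$ give

$$D_k\ge c\varphi_k\min\{1,\delta_k\varphi_k^{-\varepsilon}\}\ge c\varphi_k^{1-\varepsilon}\min\{\varphi_k^{1/4},\delta_k\}.$$

Now use (9) if $\delta_k\le\varphi_k^{1/4}$, and $\varphi_{k+1}\ge0$ otherwise. In both situations,

$$\varphi_k-\varphi_{k+1}\le D_k+K\varphi_k^{3/4}\min\{\varphi_k^{1/4},\delta_k\}\le K\varphi_k^{\varepsilon-1/4}D_k .$$

With $p=5/4-\varepsilon>1$, it follows that

$$\varphi_k^p-\varphi_{k+1}^p\le p\varphi_k^{p-1}(\varphi_k-\varphi_{k+1})\le KD_k\le K\beta_k .$$

The conjugate exponent exceeds $5$, so Lemma 5.2 applies again.

For (d), note that at a regular feasible point the columns of $A$ of the free variables have rank $m$. Near that point, the corresponding components of $d_{nor}(x)$ are those of $-\gamma A(x)^TC(x)$. Hence, locally,

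$$|d_{nor}(x)|\ge c|C(x)|.\tag{18}$$

Near a point that is not $\varphi$-stationary, (18) holds by continuity. Compactness and (11) then give $\varphi_k\le\kappa\beta_k$ for some $\kappa$. Since $\chi_k\to1$, Lemma 5.3 applies.

In case (e), test (7) gives $\varphi_k-\varphi_{k+1}\le20\beta_k$, and $\liminf\chi_k>19/20$. Lemma 5.3 applies with $\kappa=20$. □

## 6 In the regular case every limit point is critical

The following assumption is Assumption A4 of [9]. It is imposed only in this section.

**A4. Normal step assumption.** *Every trial satisfies $|s_{nor}|\le K|C(x)|$.*

Since $\theta_k$ may tend to zero, summability of $\beta_k$ says little about the objective function. The main point of the next proof is that $\beta_k/\theta_k$ is summable too. The conclusion then follows from a path-length argument familiar in unconstrained optimization [5, Chapter 6].

**Theorem 6.1.** *Consider a run of Algorithm 3.1 with $\omega_k\to0$, or of Algorithm 3.2 with $\limsup\omega_k<1/19$. Suppose that A4 holds and that all limit points are feasible and regular. Then every limit point is stationary for (1).*

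*Proof.* Throughout, $k$ is large. Put $N_k=|C(x_k)|$, so that $N_k\to0$. By (18) and Lemma 4.1, every trial satisfies $cN_k^2\le D\le N_k^2/2$. Thus (15) and (16) hold, as in cases (d) and (e) above. Let $T=Q(s_{nor})-Q(s)\ge0$. By A2 and A4,

$$R\ge T-KN_k.\tag{19}$$

It follows from (5) that $\theta^{sup}\ge cN_k$.

If $\mu_k<\mu_{k-1}$, then $\mu_k$ is the value of $\theta^{sup}$ at some trial of iteration $k$, so $\varphi_k\le K\mu_k^2$. Consequently, whether or not $\mu_k<\mu_{k-1}$,

$$\varphi_k\left(\frac1{\mu_k}-\frac1{\mu_{k-1}}\right)\le K(\mu_{k-1}-\mu_k).$$

With $W_k=h_k+\chi\varphi_k/\mu_{k-1}\ge0$, inequality (16) gives $c\beta_k/\theta_k\le W_k-W_{k+1}+K(\mu_{k-1}-\mu_k)$. Hence

$$\sum_k\beta_k/\theta_k<\infty.\tag{20}$$

Suppose that a limit point $x_*$ is not stationary. By Farkas' lemma and regularity, there is $v$ with $A(x_*)v=0$, $\nabla f(x_*)^Tv<0$ and $x_*+v$ in the interior of $\Omega$.

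Let $U$ be a small ball around $x_*$ and let $x_k\in U$. Since $A(x_*)$ has full row rank, the projection $v_k$ of $v$ on $\mathcal N(A(x_k))$ is close to $v$. By A4, at every trial $v_k\in\mathcal T$ and

$$\nabla Q(s_{nor})^Tv_k=(\nabla f(x_k)+H_ks_{nor})^Tv_k\le-c.$$

Now (8) gives $|d_{tan}|\ge c$, and Proposition 1 with radius $0.2\delta$ gives $T\ge c\min\{1,\delta\}$. By (19), there is $K_1$ such that every trial with $\delta\ge K_1N_k$ has $R\ge c\min\{1,\delta\}\ge D/2$. For such trials,

$$\theta^{sup}=1,\qquad Pred\ge c\,(\theta\min\{1,\delta\}+N_k^2).\tag{21}$$

If $K_1N_k\le\delta\le10K_1N_k$, then $E\le KN_k(\theta\delta+N_k^2)$, so the trial is accepted by (10). The first radius is at least $\delta_{min}>K_1N_k$, and a rejection divides the radius by at most $10$. Therefore (21) holds at every trial made from $U$.

By (20) and (21), $\sum_{x_k\in U}\min\{1,\delta_k\}<\infty$. The steps taken from $U$ thus have finite total length. Since $x_*$ is a limit point, the iterates eventually stay in $U$, and $\delta_k\to0$. From then on $\theta^{sup}=1$, so $\theta$ is bounded away from zero. By (10) and (21), all trials with radius below a fixed number are accepted. Hence $\delta_k\ge c$, a contradiction. □

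## 7 The conditions on the budget are necessary

In this section, the cycle described in Section 2 is realized by runs of the algorithms. The multipliers are null, the normal steps are Cauchy steps, and the tangent subproblems are solved exactly.

### 7.1 Two families of problems

Let $x=(\xi,\zeta,w)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^4$, and define $Y(x)=(t,r,y,z)$ by

$$Y_i=w_i+\xi_i^2-\zeta_i^2,\qquad i\in\{t,r,y,z\}.$$

The symbol $\nabla$ refers to $x$, and $\partial_i$ refers to $Y_i$. The triple $(t,r,y)$ is called the *position* of $x$. The box is

$$\Omega=\{x:|\xi_i|\le L,\ |\zeta_i|\le L,\ |w_i|\le2L^2\}.$$

With $\rho,\varepsilon\in(0,1]$, the problems are

$$C=(g\cos z,\ g\sin z,\ y),\qquad g=G(t)-r^2,\qquad f=z-\rho\varphi,\tag{22}$$

$$C=(\varepsilon t,\ y),\qquad f=-\rho\varphi.\tag{23}$$

In (22), either $G\equiv1$ or $G$ is a *profile*: an even $C^\infty$ function with $G(0)=0$, $G(1)=1$ and $G'>0$ on $(0,\infty)$. Here $\varphi=(g^2+y^2)/2$ does not depend on $z$, and $z$ will accumulate the gains.

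**Lemma 7.1.** *If $G$ is a profile, all $\varphi$-stationary points of (22) are feasible. All $\varphi$-stationary points of (23) are feasible and regular.*

*Proof.* Note that $\partial\varphi/\partial w_i=\partial_i\varphi$, and that $Y_i$ has the sign of $w_i$ when $w_i$ is at a bound. So $Y_i\,\partial_i\varphi\le0$ for every $i$ at a $\varphi$-stationary point.

For (22), this means $y=0$, $g\,tG'(t)\le0$ and $gr^2\ge0$. If $g>0$, then $t=0$ and $g=-r^2\le0$. If $g<0$, then $r=0$ and $g=G(t)\ge0$. Hence $g=0$.

For (23), it means $t=y=0$. Then $w_t$ and $w_y$ are free variables whose columns in $A$ are independent. □

### 7.2 The iterates can be steered

All iterates will lie in the compact set

$$X=\{x:|\xi_i|\le3,\ |\zeta_i|\le3,\ |Y_i|\le1\}.$$

Every iteration starts with one sufficiently large radius $\bar\delta\ge\delta_{min}$, which depends only on $\delta_{min}$ and the norm. Take $L$ so large that, for $x\in X$, the trust region and the point $x-\gamma\nabla\varphi(x)$ are interior to $\Omega$. Then $d_{nor}=-\gamma\nabla\varphi$, and Step 1 is satisfied by the Cauchy step

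$$s_{nor}=-\tau\nabla\varphi,\qquad\tau=\min\left\{\tau_*,\frac{0.8\delta}{\|\nabla\varphi\|}\right\},\qquad\tau_*=\frac{|\nabla\varphi|^2}{|A\nabla\varphi|^2}\ge\frac1{|A|^2}.$$

It gives $D\ge\tau|\nabla\varphi|^2/2$. When $\tau=\tau_*$, the decrease is exactly $D_*=\tau_*|\nabla\varphi|^2/2$.

In (22), only points with $g\ne0$ are used, and $g\nabla z=A^T(-\sin z,\cos z,0)^T$. So $\nabla f\in\mathcal R(A^T)$ in both families. Also $\nabla z^T\nabla\varphi=0$. Therefore, for every $s\in s_{nor}+\mathcal N(A)$,

$$\nabla\varphi^Ts=-\tau|\nabla\varphi|^2,\qquad R=-\rho\tau|\nabla\varphi|^2-\tfrac12s^THs.\tag{24}$$

Let $J$ be the Jacobian of $Y$. Then $\mathcal N(J)\subset\mathcal N(A)$, and $JJ^T$ is diagonal, with entries $\nu_i=1+4\xi_i^2+4\zeta_i^2\in[1,73]$ on $X$. Two types of points of $X$ are distinguished.

*Type I:* $r=0$, $y>0$, $73|\partial_t\varphi|\le y$ and, in (22), $g\ne0$. Here $|\nabla\varphi|^2\le2\nu_yy^2$ and $|A\nabla\varphi|\ge\nu_yy$. So $\tau_*\le2/\nu_y$ and $D_*\le2y^2$.

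*Type II,* for (22) only: $y=0$ and $0<g\le r/3$. Here $\tau_*\nabla\varphi=g\nabla g/|\nabla g|^2$ has length at most $g/(2r)\le1/6$, and $D_*=\varphi$.

For both types, the entries of $\tau_*J\nabla\varphi$ lie in $[-2,2]$. The next lemma shows that, from such points, the choice of $H$ determines both the next value of $Y$ and the penalty parameter.

**Lemma 7.2.** *Let $x$ be of type I or II, $Y^+\in[-1,1]^4$ and $\hat\theta\in[1/2,1]$. There is a symmetric $H$, bounded uniformly in these data, such that the trial with radius $\bar\delta$ has $D=D_*$ and a strictly convex tangent subproblem. The exact solution of that subproblem gives*

$$Y(x+s)=Y^+,\qquad\theta^{sup}=\hat\theta,\qquad Pred=D_*/2\ \text{ at }\theta=\hat\theta,$$

*and the point $x+s$ has $|\xi_i|,|\zeta_i|\le\sqrt5$.*

*Proof.* Put $s_{nor}=-\tau_*\nabla\varphi$ and $e=Y^+-Y(x)-Js_{nor}\in[-4,4]^4$. Define $s$ by

$$s_{\xi_i}^2=1+(e_i)_+,\quad s_{\zeta_i}^2=1+(-e_i)_+,\quad\xi_is_{\xi_i}\le0,\quad\zeta_is_{\zeta_i}\le0,\quad Js=Js_{nor},$$

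where the last equation determines $s_w$. Then $Y(x+s)=Y(x)+Js+e=Y^+$, and the new $\xi_i,\zeta_i$ have modulus at most $\sqrt5$.

The entries of $s$ have modulus at most $30$. Also $|s_{nor}|\le|Js_{nor}|\le4$, because $s_{nor}\in\mathcal R(J^T)$. So both trust-region constraints hold for large $\bar\delta$.

Let $b=-\nabla\varphi/(2D_*)$ and $\Pi=I-sb^T$. By (24), $b^Ts=1$ and $\Pi s=0$. Set

$$H=-2\varsigma D_*\,bb^T+\frac{\Pi^T\Pi}{|\Pi|^2},\qquad\varsigma=2\rho+1-\frac1{2\hat\theta}.$$

This matrix is bounded, since $2D_*|b|^2=1/\tau_*\le|A|^2$.

For $v\in\mathcal N(A)$ one has $\nabla f^Tv=b^Tv=0$, so $Q(s+v)-Q(s)=|v|^2/(2|\Pi|^2)$. Thus $s-s_{nor}$ is the unique solution of the tangent subproblem. Finally, (24) gives $R=(\varsigma-2\rho)D_*=(1-1/(2\hat\theta))D_*$. The remaining claims follow from (4) and (5). □

Such a step will be called *steered*. Put $\bar\omega_k=\min\{1,\omega_k\}$. All runs below have $\theta_k\ge1/2$, so iteration $k$ starts with $\theta'\ge(1+\omega_k)/2$. A steered step can therefore use any

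$$\theta=(1+\varpi)/2,\qquad0\le\varpi\le\bar\omega_k,$$

and it passes (6) exactly when $Ared\ge D_*/20$. For (22) with $\rho=1$, marking values at $x+s$ by $+$,

$$Ared=\theta(z-z^+)+(2\theta-1)(\varphi^+-\varphi).\tag{25}$$

The exponent $5$ needs a second kind of iteration, in which a small radius is accepted and the curvature of $C$ removes almost all the infeasibility.

**Lemma 7.3.** *Consider (22) with $\rho=1$ and $G(t)=t^d$, where $d\ge4$ is even. Let $x\in X$ have position $(t,0,0)$ with $t>0$, $z\ge-1/2$ and $|\xi_i|,|\zeta_i|\le\sqrt5$. Let $\theta'\ge1/2$. Then an iteration of Algorithm 3.1 from $x$ can end with*

$$\theta=1/2,\qquad D\le K_d\,t^{5d/2-1},\qquad z^+=z-D/10,$$

*at a point of type II where $\varphi$ is as small as desired. The constant $K_d$ and the bound on $H$ are independent of $x$, and A3 holds uniformly.*

*Proof.* The Cauchy step changes only $\xi_t,\zeta_t,w_t$. For any radius, $\dot t:=\nabla t^Ts_{nor}$ lies in $[-t/d,0)$, and $|s_{nor}|\le|\dot t|\le1/4$. Hence $t^+=t(x+s_{nor})$ satisfies $|t^+-t-\dot t|\le\dot t^2$, so $t/2\le t^+\le t$. Here $D_*=\varphi$, and therefore

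$$D\ge\min\{\varphi,c|\nabla\varphi|\delta\},\qquad D^{max}\le\min\{\varphi,K|\nabla\varphi|\delta\}.\tag{26}$$

This proves A3.

For a given radius, let $v$ be the vector whose only nonzero entries are

$$v_{w_r}=\sqrt{(t^+)^d-g^+},\qquad v_{\zeta_z}=\sqrt{D/10},\qquad v_{w_z}=2\zeta_zv_{\zeta_z},$$

where $g^+>0$ is small. Since $r=0$ and $\nabla z^Tv=0$, one has $v\in\mathcal N(A)$. The point $x+s_{nor}+v$ belongs to $X$, is of type II, and has $g=g^+$ and $z^+=z-D/10$. As $D\le t^{2d}/2$, there is $K_2$, depending only on the norm, with $\|v\|\le K_2t^{d/2}$.

Take $\bar\delta\ge5K_2$. Repeated halving of $\bar\delta$ reaches a radius $\hat\delta\in[5K_2t^{d/2},10K_2t^{d/2})$. Let $\hat\tau$ be the corresponding value of $\tau$, and set

$$H=-\frac2{\hat\tau}\,\frac{\nabla\varphi\nabla\varphi^T}{|\nabla\varphi|^2}.$$

This is bounded, because $|\nabla\varphi|\le Kt^{2d-1}\le K\hat\delta$. The model $Q$ is constant on $s_{nor}+\mathcal N(A)$, so every feasible tangent step is an exact solution. By (24), $R=\tau|\nabla\varphi|^2(\tau/\hat\tau-1)$. Thus $\theta\ge1/2$ for $\delta\ge\hat\delta$, with equality at $\hat\delta$.

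For $\delta>\hat\delta$, take $s_{tan}=0$. Then $z$ is unchanged and $\varphi$ does not increase. By (25), $Ared\le0<Pred$, so the trial is rejected and the radius is halved.

For $\delta=\hat\delta$, take $s_{tan}=v$, which has norm at most $0.2\hat\delta$. Then $Ared=D/20=0.1\,Pred$, and the trial is accepted. The bound on $D$ follows from (26). □

### 7.3 Runs with nonstationary limit points

For (22), call $(1,0.9,0)$ the *bad position*. Points of $X$ with this position are of type II, and none is $\varphi$-stationary. Put $\varepsilon_k=2^{-k}/100$, and call $x_k$ *low* if it is of type II and $\varphi_k\le\varepsilon_k$. A steered step can always aim at a low point, using a position $(1,\sqrt{1-g},0)$ with $g>0$ small.

The next lemma turns a divergent series of gains into infinitely many visits to the bad position.

**Lemma 7.4.** *Consider (22) with $\rho=1$. For each $k$ with $\bar\omega_k>0$, let $(t_k,0,y_k)\in[0,1]^3$ be a position with $a_k:=G(t_k)^2/2>0$, such that either*

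*(i) it is of type I and $2y_k^2\le\bar\omega_ka_k$, or*

*(ii) $G$ is as in Lemma 7.3, $y_k=0$ and $K_dt_k^{5d/2-1}\le\bar\omega_ka_k$.*

*Put $a_k=0$ for the other $k$. If $\sum\bar\omega_ka_k=\infty$, some run of Algorithm 3.1 has a limit point that is not $\varphi$-stationary.*

*Proof.* The series diverges over the even indices or over the odd ones. Call that set $\mathcal K$. Start at a low point with $z_0=0$. If $\mathcal K$ consists of the odd indices, first make a steered step with $\varpi=0$ to a low point, lowering $z$ by $\varepsilon_0$.

For $k\in\mathcal K$, pass from the low point $x_k$ to a low point $x_{k+2}$ in one of three ways. By (25), a steered step with $\varpi=0$ is accepted if it lowers $z$ by at least $D_*/10$.

*Case 1: $z_k\ge1/4$.* Steer to the bad position with $z=1/8$, and then to a low point with $z=0$. Both steps use $\varpi=0$, and they are accepted because $D_*\le1$.

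*Case 2: $z_k<1/4$ and $\bar\omega_k=0$.* Make two steered steps to low points with $\varpi=0$, each lowering $z$ by $\varepsilon_k$.

*Case 3: $z_k<1/4$ and $\bar\omega_k>0$.* Steer to $(t_k,0,y_k)$ with $\varpi=\bar\omega_k$ and

$$z_{k+1}=z_k+\bar\omega_ka_k-2\varepsilon_k .$$

By (25), this step is accepted if

$$z_{k+1}-z_k\le\frac{2\varpi}{1+\varpi}(\varphi_{k+1}-\varphi_k)-\frac{\varphi_k}{10(1+\varpi)}.$$

That holds because $\varpi\le2\varpi/(1+\varpi)\le1$, $\varphi_{k+1}\ge a_k$ and $\varphi_k\le\varepsilon_k$. Then return to a low point with $\theta=1/2$, lowering $z$ by $D/10$. Use a steered step under (i) and Lemma 7.3 under (ii). In both situations $D\le\bar\omega_ka_k$.

In Cases 2 and 3,

$$z_{k+2}\ge z_k+0.9\,\bar\omega_ka_k-2\varepsilon_k .$$

Since $a_k\le1/2$ and $\sum\varepsilon_k=1/50$, all values of $z$ stay in $[-1/2,3/4]$, so the construction never leaves $X$. If Case 1 occurred only finitely often, $z_k$ would tend to infinity along $\mathcal K$. Hence the bad position is visited infinitely often, and some limit point has that position. □

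The last theorem is the converse of Theorem 5.5 and completes the proof of Table 1.

**Theorem 7.5.** *In each of the cases (a)–(e) of Theorem 5.5, suppose that the budget violates the stated condition. Then there are a problem and a run of the stated kind, with $n=12$, $m\le3$ and $\Omega$ compact, having a limit point that is not $\varphi$-stationary.*

*In case (a), the run can be taken accurate, and the problem can be taken either analytic, or $C^\infty$ with all its $\varphi$-stationary points feasible.*

*Proof.* For $q>0$, the series $\sum\omega_k^q$ and $\sum\bar\omega_k^q$ converge or diverge together. Lemma 7.1 places each problem below in the required class.

*Case (a), analytic problem.* Take $G\equiv1$, $t_k=1$ and $y_k=\sqrt{\bar\omega_k}/2$. Then $a_k=1/2$, and Lemma 7.4(i) applies.

*Case (a), smooth problem.* Let $G_0$ be the even $C^\infty$ function with $G_0(0)=0$, $G_0(1)=1$ and $G_0'(t)$ proportional to $e^{-1/t^2}\sin^2(\pi/t)$ for $t>0$. Put $g_j=G_0(1/j)/2$. Split the indices into consecutive finite blocks $I_1,I_2,\dots$ with $g_j^2\sum_{k\in I_j}\bar\omega_k\ge1$. For $k\in I_j$ with $\bar\omega_k>0$, take $t_k=1/j$ and $y_k=g_j\sqrt{\bar\omega_k}/2$.

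Choose an even $C^\infty$ function $G_1$ with $G_1(0)=0$, $G_1(1)\le1$, $G_1'>0$ on $(0,\infty)$ and $73G_1'(t_k)\le y_k^2$ for all these $k$. Only finitely many conditions are imposed at each $1/j$, so $G_1'$ can be taken on $(0,\infty)$ as a locally finite sum of bump functions with sufficiently small coefficients. The profile $G=(G_0+G_1)/(1+G_1(1))$ gives $a_k\ge g_j^2/2$ and $73|\partial_t\varphi|\le y_k^2\le y_k$. Lemma 7.4(i) applies.

Both runs are accurate. At points of type II, $D=\varphi$. At the positions $(t_k,0,y_k)$,

$$D^{max}\le y_k^2/2+K|\partial_t\varphi|\le Ky_k^2,\qquad D_*\ge\frac{|\nabla\varphi|^2}{2|A|^2}\ge cy_k^2 .$$

*Case (b).* Suppose that $\sum\bar\omega_k^q=\infty$ for some $q>2$. Take $G(t)=t^d$, with $d\ge4$ even and $2+1/(d-1)\le q$. Put

$$t_k=c_1\bar\omega_k^{1/(2d-2)},\qquad y_k=73d\,t_k^{2d-1}.$$

Condition (i) of Lemma 7.4 holds for small $c_1>0$, and the terms $\bar\omega_ka_k=c\,\bar\omega_k^{2+1/(d-1)}$ have an infinite sum.

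*Case (c).* Suppose that $\sum\bar\omega_k^q=\infty$ for some $q>5$. Take $G(t)=t^d$, with $d\ge4$ even and $5+8/(d-2)\le q$. Put

$$t_k=c_1\bar\omega_k^{2/(d-2)},\qquad y_k=0.$$

Condition (ii) holds for small $c_1>0$, and the terms $\bar\omega_ka_k=c\,\bar\omega_k^{5+8/(d-2)}$ have an infinite sum. Every iteration starts at a point of type II or is given by Lemma 7.3, so the run is accurate.

*Case (d).* Choose $\varpi_0\in(0,1]$ with $\omega_k\ge\varpi_0$ infinitely often. Take (23) with $\rho=1-\varpi_0/2$, and use only points with $Y=(t,0,73\varepsilon^2t,0)$, $0<t\le1$. For small $\varepsilon$, they are of type I. On them $\varphi$ is proportional to $t^2$, and $D_*\le4\cdot73^2\varepsilon^2\varphi$.

If $\omega_k\ge\varpi_0$ and $t\le1/2$, steer to $t=1$ with $\varpi=\varpi_0$. Otherwise halve $t$, with $\varpi=0$. Here $\psi=[1-\theta(1+\rho)]\varphi$. The bracket is at most $-\varpi_0/2$ for the first kind of step and equals $\varpi_0/4$ for the second. For both, $Ared\ge3\varpi_0\varphi/16\ge D_*/20$ if $\varepsilon$ is small. The value $t=1$ is therefore taken infinitely often.

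*Case (e).* Suppose that $\limsup\omega_k\ge1/19$. Choose indices $k_1<k_2<\cdots$, no two consecutive, such that $\varpi_j=\min\{\omega_{k_j},1/19\}$ satisfies $1-19\varpi_j\le2^{-j}$. Take (22) with $G(t)=t^4$ and $\rho=0.9$, and start at a low point with $z_0=0$.

At iteration $k_j$, steer to the bad position with $\varpi=\varpi_j$. At every other iteration, steer to a low point with $\varpi=0$. Always take

$$z_{k+1}=z_k-\tfrac1{10}\left[19\varpi\varphi_k+(1-19\varpi)\varphi_{k+1}\right].$$

The total decrease of $z$ is at most $\frac1{10}(2\sum_k\varepsilon_k+\sum_j2^{-j})<1$, so the iterates stay in $X$. They are all of type II, so (7) reads $Ared\ge\varphi_k/20$. This holds, because

$$Ared=\frac{1+\varpi}2(z_k-z_{k+1})+\frac{1-19\varpi}{20}(\varphi_k-\varphi_{k+1})\ge\frac{\varphi_k}{20}.$$

Thus Algorithm 3.2 visits the bad position infinitely often. □

## 8 Final remarks

The summability used in [9] cannot be weakened in the generality of that paper. It can be weakened substantially for analytic constraints without infeasible $\varphi$-stationary points. In that class, the accuracy of the normal step, which plays no role in the feasibility theorem of [9], moves the critical exponent from $1/2$ to $1/5$.

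For vanishing budgets, failure requires steps that remove much more infeasibility than the linear model predicts. Test (6) charges such a step only for the prediction, whereas test (7) charges it for the actual reduction. The penalty parameter can then oscillate by five percent forever, on every problem satisfying A1 and A2. The number $1/19$ comes from the product $0.1\times0.5=1/20$ of the constants in Steps 3 and 4.

The necessity results concern the model algorithm. The runs of Section 7 use its freedom to choose bounded, possibly indefinite matrices $H_k$ and, in case (c), to choose among several exact tangent steps. As in [9, Theorem 5.5], Assumption A4 is not imposed on them. Whether the same thresholds are attained with true Hessians is not settled here. Nor is any claim made about optimality at nonregular limit points, or about the practical efficiency of larger budgets.
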